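# Aggregation Depth in Personalized Decentralized Learning: Constant-Factor Minimax Gossip on Every Network with a Worst-Case Optimal Depth Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized decentralized learning, clients mix models with their neighbors for a number of steps called the aggregation depth. We ask what any protocol can achieve at a given depth, and whether gossip can achieve it. In our model, $N$ clients on an arbitrary connected graph estimate vectors of dimension $M\ge 50\ln N$ from equally many Gaussian samples. The optima of linked clients differ by at most known amounts.

We construct a linear protocol in which each client broadcasts one vector per step, with weights computed offline by a semidefinite program. After $O(\chi J\ln(eG))$ steps, its worst-case total squared error is within a universal constant of that of the best $J$-step protocol with unlimited messages. Here $\chi$ is the ratio of the largest to the smallest link dissimilarity, and $G\le N$ measures the gain of centralized over isolated learning. Once $\chi J$ exceeds a constant, this overhead is necessary on some networks for all linear or fixed-precision protocols that send one vector per link and step.

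For equal dissimilarities, the harmonic mean of the neighborhood sizes determines the depth needed for any attainable error, up to $O(\ln(eG))$ in depth and a constant in error. The upper bound extends to multi-round stochastic gradient training of smooth, strongly star-convex losses, with one factor of the condition number in the error.

## I. Introduction

A client with little data benefits from the models of similar clients. In a peer-to-peer network, these models arrive one hop at a time. Deeper aggregation reaches more data, but it also brings in clients with different optima.

Yin, Lv, Li, Yu and He [1] study this conflict in multi-task semantic communication. They apply a similarity-weighted, column-stochastic matrix $J$ times per round and call the resulting loss of personalization the over-consensus bias (OCB). They obtain an error bound that is U-shaped in $J$ and choose the depth that minimizes it.

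The minimizer of an upper bound for one protocol does not tell us how much depth the learning problem needs. It leaves open which part of the error is unavoidable, and how much is lost by exchanging one model per step in place of whole datasets. We answer these questions for arbitrary networks, in a statistical model where all protocols can be compared.

### A. Related Work and Motivations

Two earlier results are closest to ours. Even, Massoulié and Scaman [2] characterize the sample complexity of one designated client by its number of similar peers. They also bound the average error through the sum of the reciprocal neighborhood sizes, assuming that similar clients exchange gradients directly. Berthier, Bach and Gaillard [3] consider clients with a common mean. They bound the error of polynomial gossip from below by ball volumes, and they design iterations for graphs of known spectral dimension, such as grids. Our variance term comes from these works. We show that gossip attains it on every graph, with unequal optima, at an additive cost of the order of the centralized minimax risk.

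Round complexities are known for graph-regularized objectives with prescribed weights [4], [5], including lower bounds on specially constructed networks [5]. The trade-off between accuracy and communication has been studied with a server [6]. Other analyses show that partial mixing helps under approximate graph symmetry [7] or in latent-space models [8]. Centralized minimax rates are known under assumptions on the Laplacian spectrum [9]. To our knowledge, no earlier result compares a bandwidth-limited protocol for personalized estimation with all protocols of a given depth on each individual network.

We use several known tools:

- Gaussian priors and the duality for linear estimators come from Pinsker [10] and Juditsky and Nemirovski [11].
- The duality between link weights and Euclidean embeddings appears in [12].
- Truncating an embedding with a Gaussian kernel follows Schoenberg, as used in [13].
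- The protocol draws on push-sum [14], flow-based lifting [15], canonical paths [16] and polynomial graph filters [17].
- The hard network, which combines slow routes with a congested shortcut, follows a pattern from distributed computing [18].

### B. Contributions and Organization

The results hold in the model of Section II.

- **Optimal error at every depth.** Gossip with $O(\chi J\ln(eG))$ steps matches every unrestricted $J$-step protocol up to a universal constant in risk (Theorem 1). The main new step is a localized duality argument. It finds near-optimal link weights whose cost can be charged to nearby clients, with a bounded charge per client.
- **The required depth.** For equal link dissimilarities, neighborhood sizes determine the depth up to a logarithmic factor, allowing a constant factor in error (Corollary 1). The spectral gap does not enter.
- **A matching lower bound.** For large enough $\chi J$, the overhead $\chi\ln G$ is unavoidable in the worst case over networks, for linear or fixed-precision protocols with one vector per link and step (Theorem 2).
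- **Training.** The same operator gives linear convergence to within a condition-number factor of the optimal error, for smooth and strongly star-convex losses (Theorem 3).

Section II defines the model, Section III gives the protocol, and Section IV states the results. Section V concludes. The proofs are in the Appendix.

**Table I. Key notation**

| Notation | Meaning |
|---|---|
| $N,\ M,\ n$ | Number of clients, model dimension, samples per client |
| $\delta_e,\ \delta_0,\ \chi$ | Dissimilarity of link $e$, its minimum, and $\max_e\delta_e/\delta_0$ |
| $\sigma^2$ | Error of one client learning alone |
| $\mathrm{Err}_J$ | Minimax risk of unrestricted $J$-step protocols |
| $\Phi,\ G$ | Centralized benchmark and collaboration gain |
| $V(\rho)$ | Sum of reciprocal ball sizes at radius $\rho$ |
| $F,\ \Omega(F)$ | Aggregation matrix and its OCB |

## II. System Model

### A. Network and Data Model

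The clients $\mathcal N=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph with link set $\mathcal E$. Each link $e$ has a dissimilarity $\delta_e>0$. Put $\delta_0=\min_e\delta_e$ and $\chi=\max_e\delta_e/\delta_0$. The personalized optima $\theta_i\in\mathbb R^M$ are the rows of an unknown matrix in

$$
\Theta=\{\theta\in\mathbb R^{N\times M}:\ \|\theta_i-\theta_k\|\le\delta_e\ \text{ for all } e=\{i,k\}\in\mathcal E\}.
$$

Client $i$ holds $n$ samples from $\mathrm N(\theta_i,(s^2/M)I)$, and all samples are independent. Its sample mean $Y_i$ has mean squared error $\sigma^2=s^2/n>0$. More general losses are treated in Section IV-D.

**Assumption 1 (Dimension).** $M\ge50\ln N$.

Let $d$ be the shortest-path metric with link lengths $\delta_e$. Define

$$
B(j,\rho)=\{i:d(i,j)\le\rho\},\qquad V(\rho)=\sum_{j\in\mathcal N}\frac1{|B(j,\rho)|}.
$$

### B. Communication Model and Objective

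In an *unrestricted $J$-step protocol*, clients exchange arbitrary messages with their neighbors for $J$ synchronous steps and then output estimates $\hat\theta_i$. The protocol may be randomized, and it may depend on the graph, the dissimilarities and $\sigma$. Its *risk* is

$$
\sup_{\theta\in\Theta}\ \mathbb E\sum_{i\in\mathcal N}\|\hat\theta_i-\theta_i\|^2 .
$$

Let $\mathrm{Err}_J$ be the infimum of the risk over these protocols. Once $J$ reaches the hop diameter, $\mathrm{Err}_J$ equals the centralized minimax risk $\mathrm{Err}_\infty$.

In a *gossip protocol*, each client broadcasts one vector of $\mathbb R^M$ per step. Its messages and output are linear combinations of its input and the vectors it has received. The scalar coefficients are fixed in advance. They may be negative and may change from step to step.

A gossip protocol computes $\hat\theta=FY$ for some $N\times N$ matrix $F$. If $F$ is symmetric and $0\preceq F\preceq I$, we define its OCB as

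$$
\Omega(F)=\sup_{\theta\in\Theta}\operatorname{tr}\big(\theta^\top(I-F)\theta\big).
$$

Since $(I-F)^2\preceq I-F$, its risk is at most $\Omega(F)+\sigma^2\|F\|_F^2$.

### C. Centralized Benchmark

Write an $N\times N$ matrix $\Sigma\succeq0$ as the Gram matrix of vectors $x_1,\dots,x_N$. For $e=\{i,k\}$, put $\Sigma(e)=\|x_i-x_k\|^2$. Define

$$
\varphi_j(\Sigma)=\min_{a\in\mathbb R^N}\Big\{\sigma^2\|a\|^2+\Big\|x_j-\sum_ia_ix_i\Big\|^2\Big\},\qquad \varphi=\sum_j\varphi_j. \tag{1}
$$

The definition gives $\varphi(\lambda\Sigma)\le\lambda\varphi(\Sigma)$ for $\lambda\ge1$. The benchmark and the collaboration gain are

$$
\Phi=\sup\{\varphi(\Sigma):\Sigma\succeq0,\ \Sigma(e)\le\delta_e^2\text{ for all }e\},\qquad G=\frac{N\sigma^2}{\Phi}.
$$

Clearly $\varphi_j\le\sigma^2$. Testing $\Sigma=\lambda\mathbf 1\mathbf 1^\top$ with $\lambda\to\infty$, and $\Sigma=\delta_0^2I/2$, gives

$$
1\le G\le\min\{N,\ 1+2\sigma^2/\delta_0^2\}. \tag{2}
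$$

In particular, $G$ has a bound that does not depend on the size of the network.

## III. Decentralized Aggregation Protocol

Powers of a single mixing matrix have two weaknesses. If $W$ is column-stochastic and $W^J\mathbf 1\ne\mathbf 1$, then $W^J$ moves identical models apart, and its risk on $\Theta$ is infinite. If $W$ is symmetric and stochastic, it can be slow. On a star, $\operatorname{tr}(I-W)\le2$, so $\|W^J\|_F^2\ge N-4J$ although the diameter is two. Our protocol therefore moves statistical weight toward the heavily used clients before mixing, and sends the results back afterward.

Fix an integer $r\ge1$ and put $\rho=r\delta_0$.

### A. Weight Design

The Laplacian with link weights $\omega_e$ is the symmetric matrix with quadratic form $\sum_{e=\{i,k\}}\omega_e(u_i-u_k)^2$.

Let $\mathcal E_j$ be the set of links $e$ that have $\delta_e\le\rho$ and an endpoint in $B(j,\rho)$. Each client has a unit budget to spend on these links:

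$$
\mathcal Q=\Big\{(q_{j,e})_{j\in\mathcal N,\,e\in\mathcal E_j}:\ q_{j,e}\ge0,\ \sum_{e\in\mathcal E_j}q_{j,e}\le1\text{ for all }j\Big\}.
$$

Put $|q|=\sum_{j,e}q_{j,e}$. Let $L_1(q)$ be the Laplacian with weight $(2\rho^2/\delta_e^2)\sum_jq_{j,e}$ on link $e$. Choose $(A,q)$ to solve

$$
U=\min_{A\in\mathbb R^{N\times N},\ q\in\mathcal Q}\Big\{\sigma^2\|A\|_F^2+2\rho^2|q|:\ (I-A)^\top(I-A)\preceq L_1(q)\Big\}. \tag{3}
$$

By a Schur complement, this is a semidefinite program. It is feasible at $(I,0)$, and it involves neither the data nor $M$. The matrix $A$ may be dense, but it serves only as a certificate and is never applied.

For $e\in\mathcal E_j$, let the *route* $\pi_{j,e}$ be a shortest path from $j$ to a nearest endpoint of $e$, followed by $e$. It is a simple path of length at most $2\rho$, so it has at most $2r+1\le3r$ vertices. Let $L_2$ be the Laplacian with weight

$$
\frac{2\rho}{\delta_f}\sum_{(j,e):\,f\in\pi_{j,e}}q_{j,e}
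$$

on link $f$. Put $L=L_1(q)+L_2$.

### B. Mass Transport

At time $0$, each client $j$ holds one unit of mass. It sends the amount $q_{j,e}/2$ along $\pi_{j,e}$. A quarter of this amount stops at each endpoint of $e$, and the other half stops evenly over the vertices of the route. The unsent mass stops at $j$.

Crossing a link $f$ takes $\lceil\delta_f/\delta_0\rceil\le2\delta_f/\delta_0$ time units. All mass therefore stops by time $4r$. Adding up these movements gives an acyclic flow on the states $(v,t)$, where $v\in\mathcal N$ and $0\le t\le4r$.

To avoid one message per route, we replace the routes by a memoryless walk. At each state, the walk stops or takes an outgoing arc with probabilities proportional to the flow. At a state without flow, it stops. Let $T_{vj}$ be the probability that the walk started at $(j,0)$ stops at client $v$. The matrix $T$ is column-stochastic. Put

$$
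m=T\mathbf 1,\qquad D=\operatorname{diag}(m),\qquad H=D^{-1/2}LD^{-1/2}.
$$

Lemma 3 below shows that every $m_v\ge1/2$.

### C. Local Model Aggregation

Put $\Lambda=100r^2$, $k=60r$ and $h=\lceil4\ln(eG)\rceil$. Define the Fejér polynomial $\psi$, of degree $k-1$, and the filter $p$ by

$$
\psi(\Lambda\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,\qquad
p=\sum_{h/2<a\le h}\binom ha\psi^a(1-\psi)^{h-a}. \tag{4}
$$

**Algorithm 1: Push–mix–pull aggregation.** Client $j$ starts with a vector $y_j\in\mathbb R^M$.

1. **Push.** Place $y_j$ at state $(j,0)$. For $t=0,\dots,4r-1$, client $v$ broadcasts the vector at $(v,t)$. The vector at a later state is the sum of its predecessors' vectors, weighted by the transition probabilities. Each client adds up the stopped fractions and obtains $(Ty)_v$.
2. **Mix.** Compute $w=p(D^{-1}L)D^{-1}Ty$ by Horner's rule. Each multiplication by $D^{-1}L$ takes one step.
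3. **Pull.** For $t=4r,\dots,0$, client $v$ computes the value of $(v,t)$ and, if $t\ge1$, broadcasts it. This value is the average of $w_v$ and the successors' values, weighted by the stopping and transition probabilities. Client $j$ outputs the value of $(j,0)$, which is $(T^\top w)_j$.

This is a gossip protocol with matrix

$$
F=T^\top D^{-1/2}\,p(H)\,D^{-1/2}T. \tag{5}
$$

Since $h\le5\ln(eG)$, it takes at most $8r+60rh\le308\,r\ln(eG)$ steps.

## IV. Theoretical Formulation and Convergence Analysis

### A. Limits of Arbitrary Protocols

Every protocol is limited by the centralized risk and by the amount of data within its reach. The following lemma uses standard Bayesian arguments; compare [3], [10], [11].

**Lemma 1 (Two Lower Bounds).** *For every $J\ge0$, $\mathrm{Err}_J\ge\sigma^2V(\chi J\delta_0)$. Under Assumption 1, also $\mathrm{Err}_J\ge\mathrm{Err}_\infty\ge\Phi/8$.*

*Proof:* See Appendix A.

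### B. Optimal Aggregation Depth

The weights that certify the centralized risk may be very large, and a filter built on them may need many steps. The budgets in (3) limit the weights. The next lemma shows that, up to constants, this restriction costs only the variance term of Lemma 1.

**Lemma 2 (Localized Duality).** *The value of (3) satisfies $U\le9\Phi+\sigma^2V(\rho)$.*

*Proof:* See Appendix B.

The transport turns the budgets into a bound on the spectrum, while keeping the number of slow modes small.

**Lemma 3 (Transport).** *Every $m_v\ge1/2$, and the following hold.*

*(a) The link weights $\omega_e$ of $L$ satisfy $\sum_e\omega_e\delta_e^2\le6\rho^2|q|$.*

*(b) For all $u\in\mathbb R^N$, $\sum_{v,j}T_{vj}(u_v-u_j)^2\le u^\top L_2u$.*

*(c) The spectrum of $H$ lies in $[0,\Lambda]$.*

*(d) At most $16\|A\|_F^2$ eigenvalues of $H$ lie in $[0,1/8]$.*

*Proof:* See Appendix C.

**Theorem 1 (Gossip Matches Unrestricted Communication).** *For every connected network and every integer $r\ge1$, the matrix $F$ of Algorithm 1 is symmetric and satisfies $0\preceq F\preceq I$, $F\mathbf 1=\mathbf 1$ and*

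$$
\Omega(F)+\sigma^2\|F\|_F^2\le1351\,\Phi+150\,\sigma^2V(r\delta_0). \tag{6}
$$

*Under Assumption 1, let $J\ge1$ and take $r=\lceil\chi J\rceil$. Then Algorithm 1, applied to the sample means, uses at most $616\,\chi J\ln(eG)$ steps and has risk at most $11000\,\mathrm{Err}_J$.*

*Proof:* See Appendix D.

The constants are not optimized. They do not depend on the degrees, diameter, expansion or size of the network.

**Remark 1 (The OCB need not grow with depth).** Averaging over balls of radius $\rho$ gives the U-shaped bound $N\rho^2+\sigma^2V(\rho)$, the analogue in our model of the guarantee in [2]. Theorem 1 replaces $N\rho^2$ by $O(\Phi)$ at every radius, so the right side of (6) is nonincreasing in $r$. The improvement can be unbounded even when $\rho$ is tuned. On a bounded-degree expander with $\delta_e=\delta$ and $\sigma^2=N\delta^2$, the ball bound is at least of order $N\delta^2\ln^2N$. Global averaging shows that $\Phi=O(N\delta^2)$.

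For equal dissimilarities $\delta_e=\delta$ and a target error $\varepsilon$ per client, define

$$
J^*(\varepsilon)=\min\{J\ge1:\ N/V(J\delta)\ge\sigma^2/\varepsilon\}.
$$

This is the first depth at which the harmonic mean of the $J$-hop neighborhood sizes reaches $\sigma^2/\varepsilon$.

**Corollary 1 (Required Depth).** *Let Assumption 1 hold, let $\chi=1$, and let $\mathrm{Err}_\infty/N\le\varepsilon<\sigma^2$. Every protocol with risk at most $N\varepsilon$ needs at least $J^*(\varepsilon)$ steps. Algorithm 1 attains risk at most $11000N\varepsilon$ within $308\,J^*(\varepsilon)\ln(eG)$ steps.*

*Proof:* At the diameter, $V=1$ and $\sigma^2\le\mathrm{Err}_\infty\le N\varepsilon$, so $J^*(\varepsilon)$ exists. Necessity follows from Lemma 1. For sufficiency, use (6) with $r=J^*(\varepsilon)$ and $\Phi\le8N\varepsilon$. ∎

For example, on a complete binary tree, $J^*(\varepsilon)=O(\ln(e\sigma^2/\varepsilon))$, although the spectral gap is of order $1/N$.

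### C. Necessity of the Depth Overhead

For the lower bound we allow more than gossip. In a *narrow protocol*, each client may send a different message over each of its links in every step. We consider two kinds:

- In a *linear* narrow protocol, messages lie in $\mathbb R^M$. Messages and outputs are fixed linear functions of the client's samples and received messages.
- In a *$b$-bit* narrow protocol, messages have $bM$ bits. Processing is arbitrary and may be randomized.

Algorithm 1 is a linear narrow protocol.

**Theorem 2 (The Overhead Is Optimal in the Worst Case).** *For every $C\ge1$ there is $c>0$ with the following property. Let $J,b\ge1$ be integers, and let $\chi\ge1$ satisfy $\chi J\ge1/c$. There are networks with dissimilarity ratio $\chi$, and noise levels making $G$ arbitrarily large, on which, under Assumption 1, every linear or $b$-bit narrow protocol with at most $c\,\chi J\ln G$ steps has risk greater than $C\cdot\mathrm{Err}_{3J}$.*

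*Proof:* See Appendix E.

Thus the order of the product $\chi J\ln(eG)$ in Theorem 1 cannot be reduced, whatever constant is allowed in the risk.

### D. Convergence of Stochastic Gradient Training

We now replace the Gaussian samples by general local losses $\mathcal L_i$ with minimizers $\theta_i$, where $\theta\in\Theta$.

**Assumption 2 (Losses).** Each $\mathcal L_i$ has a $\beta$-Lipschitz gradient and is $\mu$-strongly star-convex, where $\mu>0$:

$$
\langle\nabla\mathcal L_i(x),x-\theta_i\rangle\ge\mathcal L_i(x)-\mathcal L_i(\theta_i)+\tfrac\mu2\|x-\theta_i\|^2\quad\text{for all }x.
$$

Each sample gives an unbiased stochastic gradient with variance at most $\mu^2s^2$. Samples are independent within and across clients.

All smooth, strongly convex losses satisfy the first condition. Put $\kappa=\beta/\mu$ and $\xi=1-1/(2\kappa)$, and keep $\sigma^2=s^2/n$. In round $t=1,\dots,R$, each client averages $n_t=\lceil n\xi^{R-t}/(4\kappa)\rceil$ fresh gradients at its current model. With these averages as the rows of $g_t$, the update is

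$$
X_t=F\big(X_{t-1}-g_t/\beta\big). \tag{7}
$$

**Theorem 3 (Linear Convergence).** *Let Assumption 2 hold and let $R\le n/2$. Then (7) uses at most $n$ samples per client, and*

$$
\mathbb E\|X_R-\theta\|_F^2\le e^{-R/\kappa}\|X_0-\theta\|_F^2+\kappa\,\Omega(F)+8\sigma^2\|F\|_F^2 .
$$

*If also Assumption 1 holds and $r=\lceil\chi J\rceil$ with $J\ge1$, the last two terms total at most $88000\,\kappa\,\mathrm{Err}_J$, and each round takes at most $616\,\chi J\ln(eG)$ steps.*

*Proof:* See Appendix F.

The Gaussian model satisfies Assumption 2 with the sample loss $\frac\mu2\|x-z\|^2$. Hence no method with $n$ samples per client and $J$ communication steps in total can guarantee an error below $\mathrm{Err}_J$ on this class.

## V. Conclusion

In the Gaussian model with $M\ge50\ln N$, the error at a given depth is governed by the centralized minimax risk and the sum of the reciprocal neighborhood sizes. Gossip attains both terms up to constants on every network. Its depth overhead of order $\chi\ln(eG)$ is optimal in the worst case among linear narrow protocols.

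The analysis assumes a static graph, noiseless links, equal sample sizes and known dissimilarity bounds, and the weights are designed centrally. We do not show that the factor $\kappa$ in Theorem 3 is necessary, and we do not treat the weaker Polyak–Łojasiewicz condition used in [1].

## Appendix

### A. Proof of Lemma 1

*Locality.* Give all clients the same optimum, drawn from $\mathrm N(0,(\lambda/M)I)$. After $J$ steps, the output of client $j$ depends only on samples held in $B_j=B(j,\chi J\delta_0)$. Its Bayes error is therefore at least $(1/\lambda+|B_j|/\sigma^2)^{-1}$. Sum over $j$ and let $\lambda\to\infty$.

*Centralized risk.* Let $\Sigma$ be feasible in the definition of $\Phi$, with $\varphi(\Sigma)>0$. Draw the $M$ columns of $\theta$ independently from $\mathrm N(0,\Sigma/(2M))$.

For a link $e=\{i,k\}$, $\|\theta_i-\theta_k\|^2$ is $\Sigma(e)/(2M)$ times a chi-square variable with $M$ degrees of freedom. By the Chernoff bound, that variable exceeds $2M$ with probability at most $\exp(-M/7)$. Hence

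$$
\Pr(\theta\notin\Theta)\le\tfrac12N^2\exp(-M/7)\le\tfrac14 .
$$

The residual $\Xi=\theta-\mathbb E[\theta\mid\text{data}]$ is a centered Gaussian matrix that is independent of the data. Its columns are independent and identically distributed. The posterior mean is the best linear estimator based on $Y$, so

$$
\tau:=\mathbb E\|\Xi\|_F^2=\varphi(\Sigma/2)\ge\varphi(\Sigma)/2 .
$$

The variance of $\|\Xi\|_F^2$ is at most $2\tau^2/M$. Chebyshev's inequality gives $\Pr(\|\Xi\|_F^2<\tau/2)\le8/M\le1/4$.

Anderson's inequality [19] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Every estimator therefore satisfies $\Pr(\|\hat\theta-\theta\|_F^2<\tau/2)\le1/4$.

So with probability at least $1/2$, both $\theta\in\Theta$ and $\|\hat\theta-\theta\|_F^2\ge\tau/2$. The risk is thus at least $\tau/4\ge\varphi(\Sigma)/8$. Take the supremum over $\Sigma$. ∎

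### B. Proof of Lemma 2

*Dualization.* Add the constraint $\|A\|_{\mathrm{op}}\le1$ to (3), which can only raise its value. For $\Sigma\succeq0$, the Lagrangian is

$$
\sigma^2\|A\|_F^2+\operatorname{tr}\big((I-A)\Sigma(I-A)^\top\big)+2\rho^2\sum_{j,e}q_{j,e}\Big(1-\frac{\Sigma(e)}{\delta_e^2}\Big).
$$

It is continuous, convex in $(A,q)$ on a compact convex set, and affine in $\Sigma$ on a convex set. Sion's minimax theorem [20] therefore allows the minimum and the supremum to be exchanged.

The unconstrained minimizer in $A$ is $\Sigma(\Sigma+\sigma^2I)^{-1}$. It has norm at most one and gives the value $\varphi(\Sigma)$. Put $z_j=\max_{e\in\mathcal E_j}\Sigma(e)/\delta_e^2$, with $z_j=0$ if $\mathcal E_j$ is empty. Minimizing over $q$ gives

$$
U\le\sup_{\Sigma\succeq0}\ \sum_j\big[\varphi_j(\Sigma)-2\rho^2(z_j-1)_+\big]. \tag{8}
$$

Fix $\Sigma$, with Gram vectors $x_i$.

*Clients near a stretched link.* A shortest path from $j$ to $i\in B(j,\rho)$ uses only links of $\mathcal E_j$. Hence $\|x_i-x_j\|\le\sqrt{z_j}\,\rho$. Taking $a$ uniform on the ball in (1) gives

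$$
\varphi_j(\Sigma)\le\frac{\sigma^2}{|B(j,\rho)|}+z_j\rho^2 .
$$

Let $\mathcal S=\{j:z_j\le2\}$. For $j\notin\mathcal S$ we have $z_j\le2(z_j-1)$, so the $j$th term of (8) is at most $\sigma^2/|B(j,\rho)|$. For $j\in\mathcal S$, it is at most $\sigma^2/|B(j,\rho)|+\min\{\varphi_j(\Sigma),2\rho^2\}$. It remains to prove

$$
\sum_{j\in\mathcal S}\min\{\varphi_j(\Sigma),2\rho^2\}\le9\Phi, \tag{9}
$$

and we may assume that $\mathcal S$ is nonempty.

*A feasible Gram matrix.* Define

$$
\zeta_i=\Big(1-\frac{d(i,\mathcal S)}\rho\Big)_+,\qquad K_{ik}=\exp\Big(-\frac{\|x_i-x_k\|^2}{2\rho^2}\Big),\qquad \Sigma'_{ik}=\rho^2\zeta_i\zeta_kK_{ik}.
$$

The Gaussian kernel is positive semidefinite, so $\Sigma'\succeq0$. For a link $e=\{i,k\}$,

$$
\Sigma'(e)=\rho^2(\zeta_i-\zeta_k)^2+2\rho^2\zeta_i\zeta_k(1-K_{ik})\le\delta_e^2+\zeta_i\zeta_k\min\{2\rho^2,\Sigma(e)\}.
$$

The last term is at most $2\delta_e^2$. This is immediate if $\delta_e>\rho$ or $\zeta_i=0$. Otherwise $e\in\mathcal E_j$ for some $j\in\mathcal S$, and then $\Sigma(e)\le2\delta_e^2$. Thus $\Sigma'/3$ is feasible in the definition of $\Phi$, and

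$$
\varphi(\Sigma')\le3\Phi. \tag{10}
$$

*Comparison at each $j\in\mathcal S$.* Put $y_i=x_i-x_j$ and $w_i=\zeta_i\exp(-\|y_i\|^2/(2\rho^2))$. Then $0\le w_i\le1$, $w_j=1$ and $y_j=0$. Moreover,

$$
\Sigma'_{ik}=\rho^2w_iw_k\exp\big(\langle y_i,y_k\rangle/\rho^2\big).
$$

By the Schur product theorem, every term in the power series is a positive semidefinite matrix. Keeping the first two terms gives

$$
\Sigma'\succeq\big[w_iw_k(\rho^2+\langle y_i,y_k\rangle)\big]_{i,k}.
$$

Take any $a\in\mathbb R^N$, and put $b_i=w_ia_i$ and $t=\sum_ib_i$. The objective defining $\varphi_j(\Sigma')$, evaluated at $a$, is at least

$$
\rho^2(1-t)^2+\sigma^2\|b\|^2+\Big\|\sum_ib_iy_i\Big\|^2\ \ge\ \rho^2(1-t)^2+t^2\varphi_j(\Sigma).
$$

For $t\ne0$, the inequality follows by using the coefficients $b/t$ in (1). For $t=0$ it is trivial. Minimizing over $t$ gives

$$
\varphi_j(\Sigma')\ge\frac{\rho^2\varphi_j(\Sigma)}{\rho^2+\varphi_j(\Sigma)}\ge\frac13\min\{\varphi_j(\Sigma),2\rho^2\}.
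$$

Summing over $j\in\mathcal S$ and using (10) proves (9). ∎

### C. Proof of Lemma 3

Start one memoryless walk from each state $(j,0)$. By induction on time, the expected number of walks that use an arc, or stop at a state, equals the corresponding value of the original flow. Hence

$$
m_v\ge\frac12+\sum_{j,e}q_{j,e}\Big(\frac{\mathbb 1[v\in e]}8+\frac{\mathbb 1[v\in\pi_{j,e}]}{12r}\Big). \tag{11}
$$

Likewise, the expected total number of crossings of a link $f$ is at most $\frac12\sum_{(j,e):f\in\pi_{j,e}}q_{j,e}$.

*(a)* The weights of $L_1(q)$ contribute $2\rho^2|q|$. Each route has length at most $2\rho$, so the weights of $L_2$ contribute at most $4\rho^2|q|$.

*(b)* A walk ends by time $4r$, and crossing $f$ takes at least $\delta_f/\delta_0$ time units. Its length is therefore at most $4\rho$. If it goes from $j$ to $v$, the Cauchy–Schwarz inequality gives

$$
(u_v-u_j)^2\le4\rho\sum_{f=\{i,k\}}\frac{(u_i-u_k)^2}{\delta_f},
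$$

where the sum runs over the crossed links with multiplicity. Take expectations, sum over $j$, and apply the bound on crossings.

*(c)* A route contains at most two links at any vertex $v$. By (11), the weighted degree of $v$ in $L$ is therefore at most

$$
\sum_{j,e}q_{j,e}\big(2r^2\,\mathbb 1[v\in e]+4r\,\mathbb 1[v\in\pi_{j,e}]\big)\le48r^2m_v .
$$

A Laplacian is dominated by twice its degree matrix, so $0\preceq L\preceq96r^2D\preceq\Lambda D$.

*(d)* The constraint in (3) gives $\|u\|^2\le2\|Au\|^2+2u^\top L_1(q)u$. Since $T$ is column-stochastic, part (b) gives

$$
u^\top Du=\sum_{v,j}T_{vj}u_v^2\le2\|u\|^2+2u^\top L_2u\le4\|Au\|^2+4u^\top Lu .
$$

Let $w$ be a unit eigenvector of $H$ with eigenvalue at most $1/8$. Taking $u=D^{-1/2}w$ gives $\|AD^{-1/2}w\|^2\ge1/8$. Summing over an orthonormal family of such eigenvectors bounds their number by $8\|AD^{-1/2}\|_F^2\le16\|A\|_F^2$. ∎

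### D. Proof of Theorem 1

*The filter.* For $x=\Lambda\sin^2\vartheta$, we have $0\le\psi(x)\le1$ and

$$
1-\psi(x)=\frac2{k^2}\sum_{a,b=1}^k\sin^2\big((a-b)\vartheta\big)\le\frac{k^2-1}3\sin^2\vartheta\le12x .
$$

Also $\psi(x)\le1/(36x)\le1/4$ for $x\in[1/8,\Lambda]$.

By (4), $p(x)$ is the probability of more than $h/2$ successes in $h$ independent trials with success probability $\psi(x)$. Markov's inequality for the number of failures, and Hoeffding's inequality, give

$$
0\le p(x)\le1\ \text{ and }\ 1-p(x)\le24x\ \text{ on }[0,\Lambda],\qquad p(x)^2\le \exp(-h/4)\le\frac1G\ \text{ on }[\tfrac18,\Lambda]. \tag{12}
$$

*Bias.* Put $Q=D^{-1/2}T$, so that $F=Q^\top p(H)Q$. For $u\in\mathbb R^N$, put $\bar u_v=(Tu)_v/m_v$ and

$$
\alpha_1=\|u\|^2-\|Qu\|^2=\sum_{v,j}T_{vj}(u_j-\bar u_v)^2,\qquad
\alpha_2=\|Qu-D^{1/2}u\|^2=\sum_vm_v(\bar u_v-u_v)^2 .
$$

Since $\alpha_1\ge0$, we have $\|Q\|_{\mathrm{op}}\le1$. With Lemma 3(c) and (12), this gives $0\preceq F\preceq I$. By Lemma 3(b),

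$$
\alpha_1+\alpha_2=\sum_{v,j}T_{vj}(u_j-u_v)^2\le u^\top Lu .
$$

Write $Qu=D^{1/2}u+(Qu-D^{1/2}u)$, and use $0\preceq I-p(H)\preceq I$ and $I-p(H)\preceq24H$. Then

$$
u^\top(I-F)u=\alpha_1+(Qu)^\top(I-p(H))Qu\le\alpha_1+48\,u^\top Lu+2\alpha_2\le50\,u^\top Lu .
$$

Taking $u=\mathbf 1$ shows that $F\mathbf 1=\mathbf 1$. Summing over the columns of $\theta\in\Theta$ and using Lemma 3(a) gives $\Omega(F)\le300\rho^2|q|$.

*Variance.* By Lemma 3(d) and (12),

$$
\sigma^2\|F\|_F^2\le\sigma^2\operatorname{tr}p(H)^2\le16\sigma^2\|A\|_F^2+N\sigma^2/G=16\sigma^2\|A\|_F^2+\Phi .
$$

The two bounds total at most $150U+\Phi$. Lemma 2 now gives (6).

Finally, let $r=\lceil\chi J\rceil\le2\chi J$. Then $V(r\delta_0)\le V(\chi J\delta_0)$. By Lemma 1, the right side of (6) is at most $(8\cdot1351+150)\,\mathrm{Err}_J\le11000\,\mathrm{Err}_J$. The step count follows from Section III-C. ∎

### E. Proof of Theorem 2

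*The network.* There is a universal $\gamma>0$ such that, for arbitrarily large $g$, some 3-regular graph on $g$ vertices has Laplacian spectral gap at least $\gamma$ [21]. Put

$$
C_0=3+9/\gamma,\qquad\lambda=3\sqrt{CC_0},\qquad c=\frac1{8\lambda},\qquad\Delta=\chi J,\qquad\ell=\lfloor\Delta/\lambda\rfloor .
$$

Since $\Delta\ge8\lambda$, we have $\Delta/(2\lambda)\le\ell\le\Delta/\lambda$. All limits below are as $g\to\infty$ with $C,J,\chi,b$ fixed.

Subdivide every edge of the expander into a path of $\ell$ edges. Call the resulting graph $X$, and call its vertices *positions*. Their number $\nu$ lies between $g\ell$ and $3g\ell/2$. Put $P=g^3$ and $\sigma^2=\nu\ell^2$.

The network has one *hub* for each position $a$. It also has a client $(i,a,y)$ for each $1\le i\le P$, each position $a$ and each $1\le y\le J$. The links are as follows.

- For fixed $(i,y)$, the clients form a copy of $X$, called a *layer*. These links have dissimilarity $1$.
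- For $y<J$, client $(i,a,y)$ is linked to $(i,a,y+1)$. Client $(i,a,1)$ is linked to hub $a$. These links have dissimilarity $\chi$.
- Every two hubs are linked, with dissimilarity $\chi$.

Thus $N=\nu(PJ+1)$, and the hop diameter is at most $2J+1\le3J$.

*Unrestricted protocols.* Let each client in a layer output the average of the sample means in that layer, and let each hub output its own sample mean. For large $g$, the total variance is $(PJ+\nu)\sigma^2\le2N\ell^2$.

Fix a layer, and let $\bar\theta$ be the mean of the optima at its $g$ original vertices. Optima at adjacent original vertices differ by at most $\ell$. By the spectral gap, their squared distances to $\bar\theta$ sum to at most $3g\ell^2/(2\gamma)$.

Assign each position to a nearest original vertex. It is within distance $\ell/2$ of that vertex, and each original vertex receives at most $3\ell$ positions. The squared bias of the layer is at most its sum of squared distances to $\bar\theta$, and so is at most

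$$
2\nu(\ell/2)^2+6\ell\cdot\frac{3g\ell^2}{2\gamma}\le\Big(\frac12+\frac9\gamma\Big)\nu\ell^2 .
$$

It follows that

$$
\mathrm{Err}_{3J}=\mathrm{Err}_\infty\le C_0N\ell^2. \tag{13}
$$

Lemma 1 gives $G\ge\nu/(8C_0)\to\infty$, and (2) gives $G\le g^2$ for large $g$. A protocol covered by the theorem therefore has $t$ steps, where

$$
t\le c\Delta\ln G\le\tfrac\ell2\log_2g .
$$

*The prior.* Draw $z_1,\dots,z_P$ independently and uniformly from $\{\pm\Delta/\sqrt M\}^M$. Give client $(i,a,y)$ the optimum $(y/J)z_i$, and give the hubs the optimum $0$. These optima always lie in $\Theta$.

*Available information.* Fix a position $a$. Let $S_a$ be the samples of all clients and hubs whose position is within distance $t$ of $a$ in $X$. The number of such positions is at most $3\ell\,2^{t/\ell+2}\le12\ell\sqrt g$. Let $\mathcal T$ be the list of all messages sent between hubs. It contains at most $\nu^2t$ messages.

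Every link that does not join two hubs changes the position by at most one edge of $X$. By induction on the steps, the outputs at position $a$ are therefore functions of $S_a$, $\mathcal T$ and the protocol's randomness.

For each coordinate of $z=(z_1,\dots,z_P)$, the samples $S_a$ amount to an independent Gaussian observation with signal-to-noise ratio at most

$$
\eta=12J\ell\sqrt g\,\Delta^2/\sigma^2\to0 .
$$

Put $\eta'=\nu^2tb/P$, which also tends to $0$. For fixed $(a,y)$, let $\hat z_i$ be $J/y$ times the output of client $(i,a,y)$. We claim that

$$
\mathbb E\|\hat z-z\|^2\ge P\Delta^2(1-\eta-2\eta'). \tag{14}
$$

*Linear protocols.* Here $\hat z$ is a linear function of $S_a$ plus a vector in a fixed subspace of dimension at most $\nu^2tM\le\eta'PM$. The error of any linear estimate of $z$ from $S_a$ has second-moment matrix at least $\frac{\Delta^2}{M(1+\eta)}I$. Projecting onto the orthogonal complement of the subspace gives

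$$
\mathbb E\|\hat z-z\|^2\ge P\Delta^2\,\frac{1-\eta'}{1+\eta},
$$

which implies (14).

*$b$-bit protocols.* Condition on the protocol's randomness. In nats,

$$
I(z;S_a,\mathcal T)\le I(z;S_a)+\nu^2tbM\le PM(\eta/2+\eta').
$$

The $PM$ signs of $z$ are independent, so their individual mutual informations with $(S_a,\mathcal T)$ sum to at most this quantity. If a uniform sign has posterior mean $u$, Pinsker's inequality shows that its mutual information is at least $\mathbb Eu^2/2$. Its minimum mean squared error is $1-\mathbb Eu^2$. Summing over the signs and multiplying by $\Delta^2/M$ proves (14).

*Conclusion.* Multiply (14) by $(y/J)^2$ and sum over $a$ and $y$. Since $\sum_y(y/J)^2\ge J/3$, for large $g$ the risk is at least

$$
\tfrac13(1-o(1))\,\nu PJ\Delta^2\ge\tfrac14N\Delta^2\ge\tfrac94CC_0N\ell^2 .
$$

By (13), this exceeds $C\cdot\mathrm{Err}_{3J}$. ∎

### F. Proof of Theorem 3

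Since $\sum_{t\le R}\xi^{R-t}\le2\kappa$, each client uses at most $n/2+R\le n$ samples.

*Local training.* Smoothness gives $\|\nabla\mathcal L_i(x)\|^2\le2\beta(\mathcal L_i(x)-\mathcal L_i(\theta_i))$. Expanding the square and using Assumption 2,

$$
\|x-\nabla\mathcal L_i(x)/\beta-\theta_i\|^2\le(1-1/\kappa)\|x-\theta_i\|^2 .
$$

Let $Z$ be the result of an exact gradient step from $X_{t-1}$, minus $\theta$. Then $\|Z\|_F^2\le(1-1/\kappa)\|X_{t-1}-\theta\|_F^2$.

*Local aggregation.* Given the past, $X_t-\theta$ has mean $FZ-(I-F)\theta$. In an eigenbasis of $F$, convexity of the square gives

$$
\|FZ-(I-F)\theta\|_F^2\le\operatorname{tr}(Z^\top FZ)+\operatorname{tr}(\theta^\top(I-F)\theta)\le\|Z\|_F^2+\Omega(F).
$$

The gradient errors are conditionally centered and independent across clients. They add at most $s^2\|F\|_F^2/(\kappa^2n_t)$ to the second moment. Hence $E_t=\mathbb E\|X_t-\theta\|_F^2$ satisfies

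$$
E_t\le(1-1/\kappa)E_{t-1}+\Omega(F)+\frac{4\sigma^2\|F\|_F^2}{\kappa\,\xi^{R-t}} .
$$

Unroll the recursion and use $1-1/\kappa\le\xi^2$. This gives

$$
E_R\le e^{-R/\kappa}E_0+\kappa\,\Omega(F)+\frac{4\sigma^2\|F\|_F^2}\kappa\sum_{t=1}^R\xi^{R-t},
$$

and the last term is at most $8\sigma^2\|F\|_F^2$. The remaining claims follow from Theorem 1. ∎

## References

[1] L. Yin, T. Lv, W. Li, X. Yu, and X. He, "Decentralized federated learning for heterogeneous multi-task semantic communication," arXiv:2608.15256, 2026.

[2] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[3] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531, 2018.

[4] W. Wang, J. Wang, M. Kolar, and N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830, 2018.

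[5] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190, 2021.

[6] X. Yu, Z. He, Y. Sun, L. Xue, and R. Li, "Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees," arXiv:2410.08934, 2024.

[7] V. Xu, L. Wang, C. Leng, and F. He, "Data-topology compatibility enables personalization in decentralized learning," arXiv:2610.15126, 2026.

[8] N. Keriven, "Not too little, not too much: A theoretical analysis of graph (over)smoothing," arXiv:2205.12156, 2022.

[9] A. Kirichenko and H. van Zanten, "Minimax lower bounds for function estimation on graphs," arXiv:1709.06360, 2017.

[10] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[11] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

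[12] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[13] M. Mendel and A. Naor, "Euclidean quotients of finite metric spaces," *Adv. Math.*, vol. 189, 2004.

[14] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[15] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. STOC*, 1999.

[16] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, vol. 1, 1991.

[17] D. I. Shuman, P. Vandergheynst, D. Kressner, and P. Frossard, "Distributed signal processing via Chebyshev polynomial approximation," arXiv:1111.5239.

[18] A. Das Sarma et al., "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

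[19] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[21] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.
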